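# Approximate Agreement without Witnesses

Claude

*Autonomous unpublished manuscript*

### (Asynchronous, Byzantine, Multidimensional, Optimally Resilient and Nearly Quadratic)

## Abstract

We study the message complexity of *multidimensional approximate agreement*. Here $n$ asynchronous nodes, at most $f$ of them Byzantine, hold vectors of $\mathbb R^d$. The honest nodes must output $\varepsilon$-close points in the convex hull of their inputs. This is solvable exactly when $n>(d+2)f$. For $d\ge2$, the best known protocols with this resilience send $\Theta(n^3\log(\Delta/\varepsilon))$ messages, where $\Delta$ is the diameter of the honest inputs. We reduce the problem to a form of *averaging agreement*, a weaker task introduced for collaborative learning. We obtain a deterministic, signature-free protocol with optimal resilience and $O(n^2\log n+n\log(\Delta/\varepsilon))$ messages in total, with constants independent of $d$. For fixed $d$ and maximal $f$, we prove a lower bound of $\Omega(n^2+n\log(\Delta/\varepsilon))$. A second, elementary protocol halves the diameter in constant time with $O(n^2)$ messages, for every fixed $d$.

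## 1 Introduction

Machines that fuse measurements or model parameters often need to end up with nearly the same vector. They also need this vector to be a mixture of honest contributions, since it then satisfies every convex constraint that the honest inputs satisfy. This is approximate agreement [5]. Mendes and Herlihy [16] and Vaidya and Garg [23] proved that its asynchronous version in $\mathbb R^d$ is solvable if and only if $n>(d+2)f$.

Their protocols use the *witness technique* [1], as do the faster ones that followed [12, 15]. In each iteration every node reliably broadcasts its vector, which costs $\Theta(n^3)$ messages overall. Mizrahi Erbes and Wattenhofer [18] brought the cost of an iteration down to $O(n^2)$ on the line and on trees. Running their protocol on each coordinate only keeps the outputs in the bounding box of the honest inputs. To our knowledge, no subcubic protocol with optimal resilience was known even in the plane.

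In this paper, we remove the cubic cost in every dimension. For every fixed $d\ge2$, we determine the message complexity at optimal resilience up to a factor $\log n$.

**Contributions.** Our starting point is the idea of El-Mhamdi et al. [10] of reducing a task to averaging agreement. That primitive contracts the nodes' vectors without confining them to the honest hull. Its resilience therefore does not depend on $d$, and it can be solved without reliable broadcast. In [10] it serves to bypass approximate agreement. We show that it can also be used to solve approximate agreement.

Our reduction computes, once, a convex region of certified points, and runs averaging agreement inside it. This is only affordable on a sparse graph, which leaves some honest nodes behind. At optimal resilience there seems to be no room for such a loss, since the usual safe area needs $(d+1)f+1$ points, and this is all the honest nodes have. The room comes from an *anchored* form of Helly's theorem: a node that also uses its own input needs only $df+1$ points.

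| Protocol | Resilience | Messages | Time |
|---|---|---|---|
| [12, 15] | $n>(d+2)f$ | $O(n^3\log\frac\Delta\varepsilon)$ | $O(\log\frac\Delta\varepsilon)$ |
| Corollary 1 ($d\ge2$) | $n>(d+2)f$ | $O(n^2\log n+n\log\frac\Delta\varepsilon)$ | $O(\log n\cdot\log\frac{n\Delta}\varepsilon)$ |
| Theorem 4 | $n>(d+2)f$ | $O(n^2d\log\frac{d\Delta}\varepsilon)$ | $O(d\log\frac{d\Delta}\varepsilon)$ |
| Lower bound (Theorem 3) | $f=\Theta(n)$ | $\Omega(n^2+n\log\frac\Delta\varepsilon)$ | |

**Related work: Agreement.** See [13] for a survey. Vaidya and Garg [23] also gave a protocol with $O(n^2)$ messages per round, but it needs $n>(d+4)f$. Other works weaken the convex hull requirement [10, 17] or assume an external validity predicate [7]. Our certified region acts as such a predicate, but the nodes must build it themselves. Dufay, Ghinea and Paramonov [8] reduce the communication of exact convex agreement, in synchronous networks and with slightly suboptimal resilience.

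**Related work: Techniques.** Giving up a few honest nodes on an expander goes back to [9, 22], and Lemma 2(b) is an argument of that kind. Committees are due to Bracha [3]; see [8, 19] for recent uses. Checking that each message follows from earlier ones comes from [2, 4]. Our averaging rule is the minimum-diameter averaging (MDA) of [10] with variance in place of diameter, as in least trimmed squares [21]. Wang, Mou and Sundaram [24] intersect hulls that contain a node's own state. Our second protocol combines the anchor with the relay-and-vote pattern of [20] and the coordinate-by-coordinate midpoints of [16]. Our lower bound adapts the isolation and chain arguments of [6, 11].

**Structure.** Section 2 defines the problems. Section 3 presents the reduction. Section 4 gives the two protocols and the lower bound, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Model and Problem Definitions

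### 2.1 Distributed computing assumptions

The nodes $[n]$ communicate over reliable authenticated channels. An unknown set $F$ of at most $f$ nodes is Byzantine, where $f\ge1$. The adversary sees everything and may delay each message for any finite time.

Nodes are deterministic and use no cryptography. They act at time $0$ and whenever they receive a message. Messages to oneself are processed at once. The unit of time is the longest delay between honest nodes.

We count the messages sent by honest nodes. As in [16, 23], nodes compute with real numbers. Each of our messages holds at most one vector and $O(1)$ integers. A node keeps only the first message with a given label from a given sender. It buffers the messages of subroutines that it has not started.

An *echo primitive* lets each participant propose at most one value and deliver at most one value. It is *correct for a set $G$* of participants, with delay $\tau$, if the following hold.

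- *Integrity.* All values delivered in $G$ are equal, and this value was proposed in $G$.
- *Unanimity.* If all of $G$ propose $v$ by time $t$, then all of $G$ deliver $v$ by time $t+\tau$.
- *Totality.* If a member of $G$ delivers at time $t$, then all of $G$ deliver by time $t+\tau$.

The echo and ready phases of Bracha's broadcast [2] form such a primitive. It is correct for the honest participants, with constant delay, if fewer than a third are faulty. Each participant sends at most two messages to each other one, and sends only values that it proposed or received.

### 2.2 Approximate agreement

Let $x_j\in\mathbb R^d$ be the input of node $j$, and let $H$ be the convex hull of the honest inputs. Distances are Euclidean. The nodes know $\varepsilon>0$ and a bound $\Delta\ge\max\{2\varepsilon,\operatorname{diam}H\}$. Proposition 1 removes the need to know $\Delta$.

**Definition 1.** A protocol solves *approximate agreement* if every honest node outputs a point of $H$ and halts, and these outputs have diameter at most $\varepsilon$.

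### 2.3 Averaging agreement

In [10], averaging agreement must divide the honest diameter by $2^N$ while keeping the average nearly in place. We use the following variant.

**Definition 2.** An algorithm $\mathrm{Avg}$ with parameter $N$ achieves *conservative averaging agreement against $z$ faults* if:

1. Every vector that a node running it sends or outputs is a convex combination of its input and of vectors it has received.
2. Suppose the faulty set $Z$ has at most $z$ nodes. Suppose the other nodes' inputs, and all vectors they receive, lie in a set of diameter at most $\Delta$. Then there is a set $Y\supseteq Z$ with $|Y|\le1.1|Z|$ such that all nodes outside $Y$ output, and their outputs have diameter at most $\Delta/2^N$.

We write $M(N)$ for a bound on the number of messages a node sends, whatever it receives. We write $T(N)$ for a bound on the time until the outputs in item 2, counted from when all nodes outside $Z$ have started.

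### 2.4 Safe areas and anchors

Let $S$ be a finite family of points, possibly with repetitions, and let $g\ge0$ be an integer. Let $S'$ range over the subfamilies that omit at most $g$ members of $S$. Define
$$\Gamma_g(S)=\bigcap_{S'}\operatorname{conv}S',\qquad \Gamma_g(x;S)=\operatorname{conv}S\ \cap\ \bigcap_{S'}\operatorname{conv}(S'\cup\{x\}).$$
The first set is the *safe area* of [16, 23]. When the second is nonempty, $\mathrm{Anchor}_g(x;S)$ denotes one of its points, chosen by a fixed rule.

**Lemma 1.**

*(a) $\Gamma_g(S)$ is convex and grows with $S$. It is nonempty if $|S|>(d+1)g$.*

*(b) $\Gamma_g(x;S)$ is nonempty if $|S|>dg$.*

*(c) If a convex set $K$ contains all but at most $g$ members of $S$, then $\Gamma_g(S)\subseteq K$. If also $x\in K$, then $\Gamma_g(x;S)\subseteq K$.*

### 2.5 Expanders

Bipartite Ramanujan multigraphs exist in all sizes and all degrees $s\ge3$ [14]. Hence there is a doubly stochastic $n\times n$ matrix $W$, whose entries are multiples of $1/s$, such that
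$$\|Wu\|\le \tfrac{2}{\sqrt s}\|u\|\quad\text{whenever }\textstyle\sum_ku_k=0.\tag{1}$$
We call $k$ a *neighbor* of $j$ if $W_{jk}>0$. The *weight* of a set $A$ at $j$ is $w_j(A)=\sum_{k\in A}W_{jk}$. Each node has at most $s$ neighbors, and is a neighbor of at most $s$ nodes. To *announce* a message is to send it to the latter nodes.

We fix $\delta=10^{-4}$ and such a matrix $W$ of constant degree $s=4/\delta^3$. We also fix a second one, $W'$, of degree $s'=200(d+1)$, with weights $w'_j$. The neighbors of $j$ in $W'$ are its *auditors*.

## 3 The Reduction

### 3.1 Two subroutines

**Sparse echo.** Let $L=\lceil\log_2n\rceil$. A *filter* has levels $0,\dots,L$, and a node announces at most one value at each level. It announces $v$ at level $\ell+1$ once neighbors of total weight at least $0.7$ have announced $v$ at level $\ell$. It *passes* $v$ when it announces $v$ at level $L$.

The sparse echo uses two filters.

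1. A node proposes $v$ by announcing it at level $0$ of the first filter.
2. A node becomes *ready* for $v$ when it passes $v$ in the first filter, or when neighbors of weight more than $0.3$ have announced that they are ready for $v$. It becomes ready only once. It announces this, and the announcement serves as level $0$ of the second filter.
3. A node delivers $v$ when it passes $v$ in the second filter.

Each node sends $O(\log n)$ messages. We will show that this primitive is correct for all but $1.01f$ nodes. Crucially, the exceptional set depends only on $F$, so it is the same in all instances.

**Halting.** The routine $\mathrm{Finish}(r)$ runs from time $0$, alongside a protocol that eventually submits a vector to it. At node $j$:

1. When a vector is submitted, send it to all nodes with label OUT.
2. Once some family $S$ of $df+1$ received OUT vectors has diameter at most $r$, output $\mathrm{Anchor}_f(x_j;S)$.
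3. After $n-f$ OUT messages or $f+1$ STOP messages, send STOP to all nodes, once.
4. After $2f+1$ STOP messages, halt as soon as an output has been made.

### 3.2 From approximate agreement to averaging agreement

Set
$$\rho=\varepsilon/9,\qquad N=\lceil\log_2(\Delta/\rho)\rceil,\qquad e=\left\lfloor \frac f{2(d+1)}\right\rfloor,\qquad g=f+e.$$

**Algorithm 1: Hull, at node $j$.** The four tasks run concurrently.

1. *Collect.* Send $x_j$ to all nodes. For each $k$, propose the input received from $k$ in the $k$-th instance of the sparse echo. When that instance delivers $v$, add the entry $(k,v)$ to a family $S_j$. Maintain the region $V_j=\Gamma_f(S_j)$.
2. *Average.* When $V_j$ first becomes nonempty, pick $p_j\in V_j$ and start $\mathrm{Avg}$ with input $p_j$ and parameter $N$. Hold back any incoming message of $\mathrm{Avg}$ that carries a vector until this vector lies in $V_j$.
3. *Audit.* When $\mathrm{Avg}$ outputs $y_j$, take a copy of $S_j$. Wait until all but at most $f$ of its entries $(k,v)$ match the input received directly from $k$. Send the remaining entries to the auditors. Once each of these has been acknowledged by auditors of $w'_j$-weight more than $1/2$, send $y_j$ to all nodes as a *candidate*.
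   As an auditor, consider only the first $f$ entries from each audited node, and acknowledge an entry once it belongs to $S_j$.
4. *Recover.* Once some family $S$ of $dg+1$ received candidates has diameter at most $\rho$, submit $\mathrm{Anchor}_g(x_j;S)$ to $\mathrm{Finish}(3\rho)$.

**Theorem 1.** *Let $d\ge2$ and $n>(d+2)f$. Suppose $\mathrm{Avg}$ achieves conservative averaging agreement against $1.01f$ faults. Then Hull solves approximate agreement. Each honest node sends $O(n\log n)+M(N)$ messages, and the time is $O((1+T(N))\log n)$.*

The proof shows that most nodes' regions lie in $H$ and catch up with one another. To $\mathrm{Avg}$, holding messages back then looks like ordinary asynchrony. The remaining honest nodes may compute points outside $H$, and each such candidate raises the threshold of Lemma 1(b) by $d$. The audit ensures that at most $e$ of them are sent.

**Remark 1.** MDA outputs an average of received vectors and tolerates any fixed fraction of faults below $1/6$ [10]. For $d\ge5$ it can be used in Theorem 1 unchanged, which already gives $O(n^2\log(n\Delta/\varepsilon))$ messages.

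## 4 Solutions to Approximate Agreement

### 4.1 Nearly optimal message complexity

We now solve averaging agreement with $O(n)$ messages per round, against slightly more than $n/4$ faults. This covers every $d\ge2$.

The *variance* of a family is the mean squared distance to its mean. Let $b=2\delta s$, which is an integer. Given $m>b$ vectors, *minimum-variance averaging* (MVA) selects $m-b$ of them with the least variance, breaking ties by a fixed rule. It returns their mean.

The *committee* of $j$ has $s$ *seats*, of which node $k$ holds $sW_{jk}$. For each round $r$, these seats run instances of Bracha's echo primitive. One is called $\mathrm{Cert}(j,r)$, and there is one called $\mathrm{Copy}(j,k,r)$ for each neighbor $k$ of $j$. Let $R=\lceil\log_{4/3}(2^{N+1}\sqrt n)\rceil$.

**Algorithm 2: Sparse-MVA.** Each rule fires at most once per participant and instance. Rules 2 to 4 apply for $0\le r<R$.

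1. Node $j$ sends its input to its committee. Each seat proposes the received vector in $\mathrm{Cert}(j,0)$.
2. A seat that delivers $v$ in $\mathrm{Cert}(k,r)$ reports $v$ to the committee of every $j$ that has $k$ as a neighbor. A seat of $j$ proposes $v$ in $\mathrm{Copy}(j,k,r)$ once a majority of the seats of $k$ have reported $v$.
3. A seat that delivers in $\mathrm{Copy}(j,k,r)$ notifies $j$. Let $J$ be the set of $k$ for which a majority of its seats have notified $j$. Once $w_j(J)\ge0.7$, node $j$ sends $J$ to its committee.
4. A seat that receives from $j$ a set $J$ of neighbors with $w_j(J)\ge0.7$ waits until it has delivered in $\mathrm{Copy}(j,k,r)$ for all $k\in J$. It applies MVA to these values, with the value of $k$ repeated $sW_{jk}$ times. It proposes the result in $\mathrm{Cert}(j,r+1)$.
5. A seat that delivers in $\mathrm{Cert}(j,R)$ reports the value to $j$. Node $j$ outputs a vector reported by a majority of its seats.

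**Theorem 2.** *Sparse-MVA achieves conservative averaging agreement against $0.26n$ faults, with $M(N)$ and $T(N)$ both in $O(N+\log n)$.*

Most committees have fewer than a third of their seats faulty. A Byzantine node with such a committee can choose which neighbors it listens to, but it cannot falsify the resulting average. MVA absorbs the few nodes that escape this control.

Since $1.01f<0.26n$ when $n>4f$, Theorems 1 and 2 give our main result.

**Corollary 1.** *For $d\ge2$ and $n>(d+2)f$, approximate agreement is solvable with $O(n^2\log n+n\log(\Delta/\varepsilon))$ messages, in time $O(\log n\cdot\log(n\Delta/\varepsilon))$. The constants do not depend on $d$.*

**Proposition 1.** *Corollary 1 remains true if the nodes know no bound on the inputs, with $\Delta=\max\{2\varepsilon,\operatorname{diam}H\}$.*

Both terms of the message bound are needed.

**Theorem 3.** *Let $f\ge2$, $n>3f$ and $d\ge1$. Every deterministic protocol for approximate agreement has a fault-free execution with*
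$$\Omega\left(nf+\frac{f\log(\Delta/\varepsilon)}{\log(n/f)}\right)$$
*messages.*

For fixed $d$ and maximal $f$, this is $\Omega(n^2+n\log(\Delta/\varepsilon))$. Corollary 1 is then optimal up to a factor $O(\log n)$. It is optimal up to a constant once $\log(\Delta/\varepsilon)\ge n\log n$.

### 4.2 Quadratic iterations without expanders

In fixed dimension, the anchor alone removes the cubic cost. Suppose the $c$-th coordinates of the honest nodes' current vectors $v_j$ lie in an interval of known length $w$. For $a\in\mathbb Z$, define the slab
$$Q_a=\{x: aw/2\le x[c]\le(a+1)w/2\}.$$
A node *supports* $a$ by sending a point of $Q_a$, labelled $a$, to all nodes. It does so at most once for each $a$.

**Algorithm 3: $\mathrm{Squeeze}(c,w)$, at node $j$.** The rules stay active after the node returns.

1. Send $v_j$ to all nodes. Let $S_j$ be the family of such vectors received so far.
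2. When $\Gamma_f(S_j)$ meets $Q_a$, support $a$ with a point of the intersection.
3. When $df+1$ nodes have supported $a$ with a family $S$ of points of $Q_a$, support $a$ with $\mathrm{Anchor}_f(v_j;S)$.
4. For the first $a$ supported by $n-f$ nodes, send a vote for $a$ to all nodes.
5. Wait until $n-f$ nodes have voted for slabs that $j$ itself supports. Among the points with which $j$ has supported slabs, take one with the least and one with the greatest $c$-th coordinate. Return their midpoint.

The protocol Slab starts from $v_j=x_j$. For each coordinate $c$ in turn, it runs $\mathrm{Squeeze}(c,(3/4)^r\Delta)$ for $0\le r<\lceil\log_{4/3}(3\sqrt d\Delta/\varepsilon)\rceil$, each call starting from the previous result. It submits the last result to $\mathrm{Finish}(\varepsilon/3)$.

**Theorem 4.** *For $d\ge1$ and $n>(d+2)f$, Slab solves approximate agreement with $O(n^2d\log(d\Delta/\varepsilon))$ messages, in time $O(d\log(d\Delta/\varepsilon))$. Each call to Squeeze uses at most $6n^2$ messages and $3$ time units.*

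A vote proves that $n-2f$ honest nodes support a slab. Rule 3 needs $df+1$ of them. These two numbers meet exactly at the optimal resilience.

## 5 Conclusion

Asynchronous approximate agreement in $\mathbb R^d$ does not need the witness technique, even at optimal resilience. Convex validity costs $O(n^2\log n)$ messages, paid once. Averaging agreement then provides each further bit of precision for $O(n)$ messages.

**Limitations.** A factor $\log n$ remains between our bounds for fixed $d$. The gap is wider when $d$ grows with $n$, because $nf$ is then much smaller than $n^2$. Our time bounds are worse than that of [12], except for Slab in fixed dimension. The constants in Corollary 1 are very large, whereas those of Slab are small. Finally, we count messages of one real vector each, and we have not optimized bit lengths or local computation.

---

# Supplementary Material

## A The Reduction

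### Preliminary lemmas

*Proof of Lemma 1.* By Helly's theorem, finitely many convex subsets of $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.

(a) Convexity is clear. Let $S\subseteq\tilde S$. A subfamily omitting at most $g$ members of $\tilde S$ contains one omitting at most $g$ members of $S$, which gives monotonicity. If $|S|>(d+1)g$, any $d+1$ of the subfamilies $S'$ share a member, and Helly's theorem applies.

(b) Take at most $d+1$ of the sets that define $\Gamma_g(x;S)$. If $\operatorname{conv}S$ is not among them, they all contain $x$. Otherwise at most $d$ subfamilies $S'$ are involved. Together they omit at most $dg<|S|$ members, so some member of $S$ lies in all the chosen sets. Helly's theorem applies again.

(c) Take for $S'$ the members of $S$ that lie in $K$. ∎

For $A\subseteq[n]$, let $\mathrm{cl}_\theta(A)$ be the limit of the increasing sequence
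$$A_0=A,\qquad A_{i+1}=A\cup\{j:w_j(A_i)>\theta\}.$$
Every $j\notin\mathrm{cl}_\theta(A)$ satisfies $w_j(\mathrm{cl}_\theta(A))\le\theta$.

**Lemma 2.**

*(a) For a matrix of degree $s$ as in Section 2.5, and $\alpha>0$, at most $4|A|/(s\alpha^2)$ nodes $j$ have $w_j(A)\ge|A|/n+\alpha$. For $W$ and $\alpha=\delta$, this bound is $\delta|A|$.*

*(b) If $|A|/(1-\delta)\le(\theta-\delta)n$, then $|\mathrm{cl}_\theta(A)|\le|A|/(1-\delta)$.*

*(c) If $|A|\le0.35n$, then at most $|A|/2$ nodes $j$ have $w_j(A)\ge0.4$.*

*Proof.* Applying (1) to $\mathbf 1_A-\frac{|A|}n\mathbf 1$ gives $\sum_j(w_j(A)-|A|/n)^2\le4|A|/s$. This implies (a), and (a) implies (c).

For (b), suppose $|A_i|\le|A|/(1-\delta)$. Then $\theta\ge|A_i|/n+\delta$, so (a) gives $|A_{i+1}|\le|A|+\delta|A_i|\le|A|/(1-\delta)$. ∎

**Lemma 3.** *Let $n>(d+2)f$. Suppose that, when no node halts, a protocol makes every honest node submit a point of $H$, and that these points have diameter at most $r$. With $\mathrm{Finish}(r)$, every honest node outputs a point of $H$ and halts, and the outputs have diameter at most $3r$. This adds $2n$ messages per node and $O(1)$ time.*

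*Proof.* To the underlying protocol, a halted node looks like a slow one. Every finite prefix of its execution therefore extends to an execution without halting. So the honest OUT vectors lie in $H$ and have diameter at most $r$.

By Lemma 1(b, c), each output is well defined and lies in $H$. It also lies in the hull of a family of diameter at most $r$. As $df+1>f$, this family contains an honest OUT vector. Any two outputs are thus within $3r$.

If no honest node ever halted, all would send OUT, then send STOP, output and halt. So some honest node halts. It has received $f+1$ honest STOP messages. Hence every honest node sends STOP, and every one still running receives $n-f\ge2f+1$ of them.

The first honest node to send STOP had received $n-f$ OUT messages. At least $n-2f\ge df+1$ of these were honest, and they were sent to all nodes. So every honest node outputs and halts. Each of these steps takes $O(1)$ time. ∎

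### A.1 Correctness of the sparse echo

Assume $n>4f$ and let $Z=\mathrm{cl}_{0.3}(F)$. By Lemma 2(b),
$$|Z|\le1.01f<0.26n.$$
Call the nodes outside $Z$ *good*. A good node $j$ is honest and has $w_j(Z)\le0.3$.

**Lemma 4.** *In a filter, the following hold.*

*(a) If all good nodes announce $v$ at level $0$ by time $t$, they all pass $v$ by time $t+L$.*

*(b) Suppose a good node passes $v$ by time $t$. Then the set $A_0$ of good nodes that announced $v$ at level $0$ by time $t$ satisfies $|A_0\cup Z|>0.65n$.*

*Proof.* (a) The good neighbors of a good node have weight at least $0.7$. By induction on the level, $v$ reaches the threshold at every good node, and no other value does.

(b) Let $A_\ell$ be the set of good nodes that announced $v$ at level $\ell$ by time $t$. Each $j\in A_{\ell+1}$ has $w_j(A_\ell\cup Z)\ge0.7$, and hence $w_j(A_\ell)\ge0.4$.

Suppose $|A_0\cup Z|\le0.65n$. Lemma 2(a) gives $|A_1|\le\delta n$. Lemma 2(c) then gives $|A_{\ell+1}|\le|A_\ell|/2$ for $\ell\ge1$. Thus $|A_L|\le\delta n2^{1-L}<1$, a contradiction. ∎

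**Lemma 5.** *The sparse echo is correct for the good nodes, with delay $O(\log n)$.*

*Proof. Integrity.* By Lemma 4(b), a value passed by a good node in the first filter was proposed by a good node. Suppose good nodes pass two different values there. Their sets $A,A'$ of good proposers are disjoint, so $(A\cup Z)\cap(A'\cup Z)=Z$. Lemma 4(b) then gives $|Z|>0.3n$, which is false. So good nodes pass at most one value $v$ in the first filter.

The first good node to become ready for a given value must have passed it, because $w_j(Z)\le0.3$. Good nodes are therefore ready only for $v$. By Lemma 4(b) for the second filter, they deliver only $v$.

*Unanimity.* Apply Lemma 4(a) to each filter in turn.

*Totality.* Suppose a good node delivers $v$ at time $t$. Let $U_i$ be the set of good nodes not ready by time $t+i$. Lemma 4(b) gives $|U_0|<0.35n$.

A node $j\in U_{i+1}$ has heard from all its good neighbors outside $U_i$, so these have weight at most $0.3$. Hence $w_j(U_i)\ge0.4$, and Lemma 2(c) gives $|U_{i+1}|\le|U_i|/2$. So $U_L$ is empty. By Lemma 4(a), all good nodes deliver by time $t+2L$. ∎

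### A.2 Proof of Theorem 1

By Lemma 3, it suffices to study executions in which no node halts. We must show that every honest node submits a point of $H$, and that these points have diameter at most $3\rho$.

**Collect.** If $k$ is honest, whether good or not, all good nodes propose $x_k$ in the $k$-th instance. By Lemma 5, they all deliver $x_k$ there within time $O(\log n)$. Lemmas 1 and 5 then give three facts about good nodes $j$ and $k$.

1. $V_j$ is convex, grows with time and is contained in $H$. Indeed, at most $f$ entries of $S_j$ lie outside $H$.
2. $V_j$ is nonempty by time $O(\log n)$, since $n-f>(d+1)f$.
3. Every entry of $S_j$ at time $t$ belongs to $S_k$ by time $t+O(\log n)$. The same therefore holds for the points of $V_j$ and $V_k$.

**Average.** At any honest node $j$, the input of $\mathrm{Avg}$ and all vectors handed to it lie in the growing convex set $V_j$. By Definition 2, so does every vector that $j$ sends or outputs in $\mathrm{Avg}$. By facts 2 and 3, a message between good nodes is handed to $\mathrm{Avg}$ within time $O(\log n)$ of being sent.

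The good nodes thus perform a legal execution of $\mathrm{Avg}$ with faulty set $Z$. A message from $Z$ that is held back forever counts as never sent. By fact 1, the good nodes' inputs and received vectors lie in $H$.

Hence there is a set $Y\supseteq Z$, with $|Y|\le1.1\cdot1.01f\le1.2f$, such that every $j\notin Y$ obtains $y_j$ by time $O((1+T(N))\log n)$. These vectors have diameter at most $\rho$.

**Audit.** Let $E=\{j:w'_j(Z)\ge1/2\}$. Lemma 2(a) for $W'$, with $\alpha=0.24$, gives
$$|E|\le\frac{4\cdot1.01f}{0.24^2\cdot200(d+1)}\le\frac f{2(d+1)}.$$
So $|E|\le e$.

Suppose an honest node $j\notin E$ sends a candidate. Let $(k,v)$ be an entry of its copy of $S_j$, with $k$ honest. Either $j$ received $v$ from $k$, or the entry was acknowledged by auditors of weight more than $1/2$, one of which is good. In both cases $v=x_k$. As $y_j$ lies in the safe area of this copy, Lemma 1(c) gives $y_j\in H$. So at most $|F\cup E|\le g$ nodes send candidates outside $H$.

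Now let $j\notin Y\cup E$. This node is good, so its entries for honest senders are their true inputs. Its first wait therefore ends. By fact 3, all its good auditors acknowledge the remaining entries within time $O(\log n)$. These auditors have weight more than $1/2$, so $j$ sends its candidate.

**Recover.** Since $(d+1)e\le f/2$, the number of nodes outside $Y\cup E$ is at least
$$n-1.2f-e\ \ge\ df+1+0.8f-e\ \ge\ d(f+e)+1=dg+1.$$
Their candidates have diameter at most $\rho$. Hence every honest node, good or not, finds a family $S$ as required. By Lemma 1(b, c), its anchor exists and lies in $H$.

Since $dg+1>2f>|Y|$, the family $S$ contains some $y_k$ with $k\notin Y$. The anchor lies in $\operatorname{conv}S$, so it is within $\rho$ of $y_k$. The submitted points thus have diameter at most $3\rho$.

**Messages.** Whatever it receives, an honest node sends $O(n\log n)$ messages in Collect and at most $M(N)$ in Average. In Audit it sends at most $fs'$ entries, $fs'$ acknowledgments and $n$ copies of its candidate. Finally, $fs'=200(d+1)f\le200n$. ∎

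## B Sparse-MVA Algorithm

### B.1 Proof of Theorem 2

We write $\mu(U)$ and $\operatorname{Var}U$ for the mean and the variance of a family $U$.

**Lemma 6.** *If a subfamily $I$ contains a fraction $a>0$ of $U$, then*
$$\|\mu(I)-\mu(U)\|^2\le\frac{1-a}a\operatorname{Var}U.$$

*Proof.* We may assume $a<1$ and $\mu(U)=0$. Then $\mu(U\setminus I)=-\frac a{1-a}\mu(I)$. By convexity,
$$\operatorname{Var}U\ge a\|\mu(I)\|^2+(1-a)\|\mu(U\setminus I)\|^2=\frac a{1-a}\|\mu(I)\|^2.\qquad∎$$

Let $Z$ be the faulty set, with $|Z|\le0.26n$. In this subsection, *honest* means outside $Z$. Define
$$X_0=\{j:w_j(Z)\ge1/3\},\qquad X=\mathrm{cl}_{2\delta}(X_0),\qquad Y=\mathrm{cl}_{0.3}(Z\cup X).$$
Lemma 2(a) gives $|X_0|\le\delta|Z|$. Two uses of Lemma 2(b) then give $|X|\le2\delta|Z|$ and $|Y|\le1.01|Z|$. For $j\notin X$, all echo instances in the committee of $j$ are correct for its honest seats.

Let $P_r$ be the set of $j\notin X$ such that some honest seat ever delivers in $\mathrm{Cert}(j,r)$. It may contain faulty nodes. For $j\in P_r$, let $x_j^r$ be the delivered value, which is unique by integrity. Let $c_r$ be the mean of these values, and set
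$$\Phi_r=\Big(\sum_{j\in P_r}\|x_j^r-c_r\|^2\Big)^{1/2}.$$

**Lemma 7.** *If $P_{r+1}$ is nonempty, then so is $P_r$, and*
$$\Phi_{r+1}\le\Big(\sum_{j\in P_{r+1}}\|x_j^{r+1}-c_r\|^2\Big)^{1/2}\le\tfrac34\Phi_r.$$

*Proof.* Fix $j\in P_{r+1}$. By integrity, an honest seat computed $x_j^{r+1}$ by applying MVA to $m\ge0.7s$ vectors, each delivered in some $\mathrm{Copy}(j,k,r)$. Each of these vectors was proposed by an honest seat of $j$, and hence reported by a majority of the seats of $k$.

If $k\notin X$, that majority includes an honest seat. Then $k\in P_r$ and the vector is $x_k^r$. Since $w_j(X)\le2\delta$, we can choose a subfamily $U_0$ of exactly $m-b$ vectors of this form. In particular, $P_r$ is nonempty.

Put $u_k=x_k^r-c_r$ for $k\in P_r$, and $u_k=0$ otherwise. Define
$$\mu_j=\sum_kW_{jk}u_k,\qquad\sigma_j^2=\sum_kW_{jk}\|u_k\|^2.$$
The columns of $W$ sum to $1$, and $\sum_ku_k=0$. Applying (1) to each coordinate, we get
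$$\sum_{j\in[n]}\sigma_j^2=\Phi_r^2,\qquad\sum_{j\in[n]}\|\mu_j\|^2\le\frac4s\Phi_r^2.\tag{2}$$

Let $U_1$ be the subfamily selected by MVA. Both $U_0$ and $U_1$ have $m-b$ members, and they share at least $m-2b\ge0.69s$. Moreover,
$$\operatorname{Var}U_1\le\operatorname{Var}U_0\le\sigma_j^2/0.69.$$
Apply Lemma 6 to $U_0\cap U_1$, first inside $U_0$ and then inside $U_1$. This yields
$$\|x_j^{r+1}-\mu(U_0)\|\le2\sqrt{\frac b{m-2b}}\cdot\frac{\sigma_j}{\sqrt{0.69}}\le\frac{2\sqrt{2\delta}}{0.69}\,\sigma_j\le0.05\,\sigma_j.$$

Next, consider the family of $s$ vectors in which each $u_k$ appears $sW_{jk}$ times. Its mean is $\mu_j$ and its variance is at most $\sigma_j^2$. The translate $U_0-c_r$ makes up a fraction at least $0.69$ of it. Lemma 6 gives
$$\|\mu(U_0)-c_r-\mu_j\|\le\sqrt{0.31/0.69}\;\sigma_j\le0.68\,\sigma_j.$$

Hence $\|x_j^{r+1}-c_r\|\le\|\mu_j\|+0.73\sigma_j$. By Minkowski's inequality and (2), the middle term of the lemma is at most $(2/\sqrt s+0.73)\Phi_r\le\frac34\Phi_r$. The first inequality holds because the mean minimizes the sum of squared distances. ∎

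**Lemma 8.** *Let $j\notin Y$ and $r\le R$. All honest seats of $j$ deliver in $\mathrm{Cert}(j,r)$, within time $O(r+1)$ after all honest nodes have started.*

*Proof.* Such a node $j$ is honest and lies outside $X$. Unanimity settles the case $r=0$.

Assume the claim for some $r<R$. For each neighbor $k\notin Y$, the honest seats of $k$ form a majority and all report $x_k^r$. So all honest seats of $j$ propose and deliver $x_k^r$ in $\mathrm{Copy}(j,k,r)$, and notify $j$. These neighbors have weight at least $0.7$. Hence $j$ sends some set $J$, the same to all its seats.

For each $k\in J$, some honest seat has delivered in $\mathrm{Copy}(j,k,r)$. By totality and integrity, all honest seats deliver the same value there. They therefore propose the same vector in $\mathrm{Cert}(j,r+1)$, and deliver it. All this takes $O(1)$ time. ∎

*Proof of Theorem 2.* A node only sends or outputs its input, received vectors and means of received vectors. This is item 1 of Definition 2.

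Each $x_j^0$ was received by an honest seat, so $\Phi_0\le\sqrt n\,\Delta$. By Lemma 8, each $j\notin Y$ outputs $x_j^R$ within time $O(R)$. By Lemma 7, two such outputs differ by at most
$$2\Phi_R\le2\sqrt n\,\Delta(3/4)^R\le\Delta/2^N.$$
This is item 2. Finally, each node holds $s$ seats, and each seat sends $O(s^2)$ messages per round, whatever it receives. So $M(N)=O(R)=O(N+\log n)$. ∎

### B.2 Proof of Proposition 1

We modify the task Average of Hull. Good nodes are as in Section A.1. Let $z=\lfloor1.01f\rfloor$, so that $|Z|\le z<n/3$.

**A region of known diameter.** Each node $k$ sends $p_k$ to all nodes. These vectors go through $n$ further instances of the sparse echo. Node $j$ *accepts* $(k,p)$ once the $k$-th of these instances has delivered $p$ and $p\in V_j$.

By Lemma 5 and fact 3, an entry accepted by one good node is accepted by all good nodes within time $O(\log n)$. The entries of all good senders are accepted by time $O(\log n)$.

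For a family $B$ of $n-z$ accepted entries, a *core* of $B$ is a subfamily of $n-2z$ entries with minimum diameter, as in MDA. Let $V'_j$ be the convex hull of all cores of all such families at $j$. Let $D_j$ be the least diameter of such a family $B$ at $j$.

Then $V'_j\subseteq V_j$, and the regions $V'_j$ have the properties stated for $V_j$ in facts 1 to 3. At good nodes, $D_j$ is at most $\Delta$ and decreases to a common final value $D$. It reaches this value within time $O(\log n)$ of any other good node.

Let $B^*$ be a family that attains $D$. Any family $B$ at a good node shares at least $n-2z$ entries with $B^*$, so its cores have diameter at most $D$. Each core also meets $B^*$, because $n-2z>z$. So the regions $V'_j$ of all good nodes lie in one convex set of diameter at most $3D$.

We run Sparse-MVA with $V'_j$ in place of $V_j$, both to choose the input and to hold back messages. Then $\Phi_0\le3\sqrt nD$.

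**The number of rounds.** Let $R(x)$ be the least integer $R\ge0$ with $24\sqrt n\,x(3/4)^R\le\rho$. Each node sends its first value of $R(D_j)$ to all nodes. Its *cap* is the $(z+1)$-th largest of the first $n-z$ numbers it receives. Since $n-2z>z$, the cap lies between two numbers sent by good nodes. Hence it is at most $R(\Delta)$.

A node starts Sparse-MVA once it has an input and a cap, and takes part in the rounds up to its cap. Seats report the value of every $\mathrm{Cert}(j,r)$ to $j$. Node $j$ outputs the first value of a round $r$ that a majority of its seats have reported and for which $r\ge R(D_j)$, with the current $D_j$.

Let $R_0$ be the least number sent by a good node. Every cap is at least $R_0$, so Lemma 8 holds up to round $R_0$. By time $O(\log n)$, every good node has $R(D_j)\le R_0$. Hence every $j\notin Y$ outputs within the time bound of Corollary 1. Its output is $x_j^r$ for some $r\ge R(D)$.

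**Agreement.** Lemma 7 uses only integrity, so it holds for all rounds. It also implies $\|c_{i+1}-c_i\|\le\Phi_i$. Therefore
$$\|x_j^r-c_{R(D)}\|\le\sum_{i=R(D)}^{r}\Phi_i\le4\Phi_{R(D)}\le12\sqrt nD(3/4)^{R(D)}\le\rho/2.$$
The outputs outside $Y$ thus have diameter at most $\rho$, and the rest of Section A.2 applies unchanged. Each honest node sends $O(n\log n+R(\Delta))$ messages. ∎

## C Lower Bound

*Proof of Theorem 3.* Fix two points $a$ and $a'$ at distance $\Delta$.

**The term $nf$.** Consider a fault-free execution in which all inputs are $a$. Suppose some node $j$ outputs after hearing only from a set $A$ of at most $f$ other nodes. Its output is $a$.

Build a second execution in which $A$ is Byzantine, $j$ has input $a$, and the remaining nodes have input $a'$. The nodes of $A$ replay the first execution to $j$. Toward everyone else, they act as honest nodes with input $a'$ that never hear from $j$. Messages between $j$ and the other honest nodes are delayed until all of these nodes have output.

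Node $j$ outputs $a$. The other honest nodes cannot rule out that $j$ is silent and is the only faulty node, so they output $a'$. This violates agreement. Hence each node receives more than $f$ messages in the first execution.

**The logarithmic term.** Split the nodes into $q=O(n/f)$ groups $G_1,\dots,G_q$, each of size at most $f/2$. We consider fault-free executions with inputs in $\{a,a'\}$.

A *configuration* consists of the nodes' states and the messages in transit. A *full layer* delivers all messages that are in transit when it begins, ordered by sender and then by order of sending. Let $\operatorname{val}(C)$ be the output of node $1$ when $C$ is continued by full layers. Two configurations are *$G$-twins* if they differ only in the states of the group $G$ and in messages sent from or to $G$.

We construct twins $C_r,C'_r$, each reached after $r$ layers, such that
$$\|\operatorname{val}(C_r)-\operatorname{val}(C'_r)\|\ge\Delta/(2q+1)^{r+1}.\tag{3}$$

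For $r=0$, switch the inputs from $a$ to $a'$ one group at a time. The value moves from $a$ to $a'$ in $q$ steps, so two consecutive initial configurations satisfy (3).

Now let $C_r,C'_r$ be $G$-twins. For $0\le i\le q$, obtain $C^i$ from $C_r$ by a layer that withholds the messages from $G$ to $G_1\cup\dots\cup G_i$ and delivers all others. Obtain $C'^i$ from $C'_r$ in the same way.

The configurations $C^{i-1}$ and $C^i$ are $G_i$-twins, and so are $C'^{i-1}$ and $C'^i$. The configurations $C^q$ and $C'^q$ are $G$-twins, since no node hears from $G$ in those layers. The chain
$$C^0,\dots,C^q,C'^q,\dots,C'^0$$
has $2q+1$ links, and its ends have values $\operatorname{val}(C_r)$ and $\operatorname{val}(C'_r)$. Some link therefore gives the next pair.

Suppose the right side of (3) exceeds $2\varepsilon$. We claim that more than $f/2$ messages are in transit between nodes outside $G$. These messages are the same in both twins.

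No node outside $G$ has output yet, because its output would be within $\varepsilon$ of both values. If the claim failed, the set $B$ of recipients of those messages would have at most $f/2$ nodes. Let $G\cup B$ be Byzantine, omit their pending messages, and keep them silent. The other nodes never receive another message, so they never output. This contradiction proves the claim.

Every layer in the chain delivers these messages. Each configuration of the next pair extends one configuration of the current pair. So some execution delivers more than $f/2$ messages in each of at least
$$\frac{\log(\Delta/2\varepsilon)}{\log(2q+1)}-1$$
layers. Since $\log(2q+1)=O(\log(n/f))$, the larger of our two bounds proves the theorem. ∎

## D Slab Algorithm

**Lemma 9.** *Let $n>(d+2)f$. Suppose all honest nodes enter $\mathrm{Squeeze}(c,w)$ by time $t$, with $c$-th coordinates in an interval of length $w$. Let $K$ be the convex hull of their vectors. Then every honest node returns a point of $K$ by time $t+3$ and sends at most $6n$ messages. The returned $c$-th coordinates differ by at most $3w/4$.*

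*Proof. Validity.* We show by induction on the order of events that honest supporting points lie in $K$. For rule 2, this is Lemma 1(c). For rule 3, at most $f$ members of $S$ lie outside $K$, and $v_j\in K$. By Lemma 1(b, c), the anchor exists and lies in $K\cap\operatorname{conv}S\subseteq K\cap Q_a$. The returned midpoints thus lie in $K$.

*Messages.* The set $K$ meets at most four slabs. Each honest node therefore sends to all nodes one vector, at most four supports and one vote.

*Time.* The safe area of the honest vectors is nonempty by Lemma 1(a), so it meets some slab. By time $t+1$ it is contained in every honest node's $\Gamma_f(S_j)$, and all honest nodes support that slab. Every honest node has therefore voted by time $t+2$.

A slab that receives an honest vote already has at least $n-2f\ge df+1$ honest supporters. By rule 3, all honest nodes support it by time $t+3$. They have also received all honest votes by then, so rule 5 fires.

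*Contraction.* Take honest nodes $j$ and $k$. Their sets of voters in rule 5 share at least $n-2f>f$ nodes, and hence an honest one. So both nodes have supported a common slab $Q_a$ when they return.

Let $l_j\le r_j$ and $l_k\le r_k$ be the extreme $c$-th coordinates they use. Then $l_j\le(a+1)w/2$ and $r_k\ge aw/2$. Also $r_j-l_k\le w$, since all these points lie in $K$. Hence
$$\frac{l_j+r_j}2-\frac{l_k+r_k}2=\frac{(r_j-l_k)+(l_j-r_k)}2\le\frac{w+w/2}2=\frac{3w}4.$$
The same holds with $j$ and $k$ exchanged. ∎

*Proof of Theorem 4.* Consider an execution without halting. By Lemma 9, each call keeps the honest vectors within their previous convex hull. So they stay in $H$, and no coordinate's range ever grows. By induction, the hypothesis of Lemma 9 holds at every call.

At the end, each coordinate has range at most $\varepsilon/(3\sqrt d)$. The submitted points therefore have diameter at most $\varepsilon/3$. There are $O(d\log(d\Delta/\varepsilon))$ calls, and Lemma 3 completes the proof. ∎
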